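\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{assumption*}{Assumption}
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\ran}{ran}
\numberwithin{equation}{section}

\begin{document}

\title{An Elementary Proof of the Representation Theorem for Cointegrated Density-Valued Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autoregression in a Bayes Hilbert space with compact coefficients and a unit root has an I($d$) solution for some finite $d$, and a version of Johansen's condition decides whether $d=1$. Existing proofs of this result of Seo (2017) rest on the theory of holomorphic Fredholm operator pencils. We give a short proof that needs none of that theory. After a Neumann series has inverted the small part of the autoregressive polynomial, the rest is restored one rank-one term at a time, which produces a scalar denominator for the inverse. The I($d$) representation, the I(1) condition and the residue formula then follow from a single identity. The same identity determines exactly when no stationary solution exists.
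\end{abstract}

\section{Introduction}\label{intro}

Time series of probability densities can be studied by linear methods once the densities are regarded as elements of a Bayes Hilbert space. As in finite dimensions, a basic question is what kind of process an autoregressive law of motion with a unit root generates. For vector autoregressions the answer is the Granger-Johansen representation theorem \citep{EG1987,Johansen1991}, which \citet{BSS2017} carried over to Hilbert space in the I(1) case.

\citet[Proposition 4.2]{Seo2017} treats AR($p$) laws of motion with compact coefficients in a Bayes Hilbert space. He obtains an I($d$) solution with $d$ finite, a necessary and sufficient condition for $d=1$, and a formula for the operator that loads the random walk. His proof uses a factorization theorem and a simple pole criterion of \citet{Howland1971}, together with the Fredholm index.

\citet{BS2020}, \citet{FP2020} and \citet{Seo2023} start instead from the analytic Fredholm theorem. It supplies the two facts in which the infinite dimensional difficulty lies: the unit root is an isolated point of the spectrum, and the inverse of the autoregressive polynomial has a pole there. \citet{Seo2025} derives the factorization anew, but uses the same theorem to show that it terminates. \citet{HBFBA2025} and \citet{HB2026} work with spectral projections in greater generality. They assume isolation and allow essential singularities, so the two facts must still be supplied in order to recover Seo's result. The shortest earlier route known to us combines the analytic Fredholm theorem with the comparison of Laurent coefficients and the index-zero dimension count in \citet[Proposition 3.1]{Seo2023}.

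Our main purpose is to prove Seo's result without Fredholm theory. We obtain both facts from Lemma \ref{lem}, whose proof consists of a Neumann series and one algebraic identity. No determinant, factorization, companion form, spectral projection or generalized inverse is needed, and the I(1) condition is obtained without counting dimensions. The ingredients are classical, and Remarks \ref{remlem} and \ref{remrest} say where they come from. What we contribute is the shorter argument.

A second purpose is to make one clause of the result precise. The assertion that no stationary solution exists is made in \citet{Seo2017} with no nondegeneracy condition on the innovations, and in that generality it fails (Example \ref{ex}). We prove it under a condition that is both necessary and sufficient, and hence in every case in which it is true.

Section \ref{prelim} fixes notation. Section \ref{arden} states and proves the theorem, and Section \ref{conclude} concludes. The one lemma is proved in the Appendix.

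\section{Preliminaries}\label{prelim}

\subsection{Bayes Hilbert spaces}

Let $\lambda$ be the uniform probability measure on a compact interval. The space $B^2(\lambda)$ consists of the positive functions with square-integrable logarithm, proportional functions being identified. Its addition $\oplus$ is pointwise multiplication, and its scalar multiplication $\odot$ is pointwise powering. The map $\clr f=\log f-\int\log f\,\mathrm d\lambda$ identifies it isometrically with the mean-zero subspace of $L^2(\lambda)$; see \citet{Egozcue2006} and \citet{Boogaart2014}.

We use only that $\mathcal H=B^2(\lambda)$ is a real separable Hilbert space. We therefore write its vector operations in the ordinary way, with $0$ for the neutral element and $I$ for the identity operator.

\subsection{Operators and operator pencils}

Operators and projections are bounded, and act on the complexification of $\mathcal H$ when a complex variable is present. Inner products are linear in the first argument. The only property of compact operators that we need is that they are norm limits of finite rank operators \citep[Theorem VI.13]{RS1980}.

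Write $D_r=\{z\in\mathbb C:|z|<r\}$. The spectrum $\sigma(F)$ of a holomorphic operator-valued function $F$ is the set of points at which $F(z)$ is not invertible. Off this set $F(z)^{-1}$ is holomorphic, by the Neumann series.

\subsection{Random elements and linear filters}\label{filters}

Let $\varepsilon=(\varepsilon_t,t\in\mathbb Z)$ be an iid sequence in $\mathcal H$ with $E\varepsilon_0=0$ and $E\|\varepsilon_0\|^2<\infty$. We denote the lag operator by $L$ and put $\Delta=1-L$. A random sequence $(x_t,t\in\mathbb Z)$ is called \emph{tempered} if $E\|x_t\|^2$ is bounded by a polynomial in $|t|$.

Suppose that $F(z)=\sum_{k\ge0}F_kz^k$, with $F_k$ operators on $\mathcal H$, is holomorphic on $D_r$ for some $r>1$. Then $\|F_k\|$ decays geometrically. For tempered $x$, the series $F(L)x_t=\sum_kF_kx_{t-k}$ therefore converges absolutely in the mean square norm and defines a tempered sequence. By absolute convergence, composing two such filters amounts to multiplying their power series. We call $f$ an I($d$) sequence if $\Delta^df=F(L)\varepsilon$ for such an $F$ with $F(1)\ne0$.

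The cumulated innovations are defined by $\xi_{(0),t}=\varepsilon_t$ and, for $\ell\ge1$, by
\[
\xi_{(\ell),0}=0,\qquad \Delta\xi_{(\ell),t}=\xi_{(\ell-1),t}\quad\text{for all }t\in\mathbb Z.
\]
They are tempered, and $\xi_{(\ell),t}=\sum_{s=1}^t\xi_{(\ell-1),s}$ for $t\ge1$.

Stationarity may be read in either the strict or the weak sense. In both cases a stationary sequence is bounded in probability.

\section{Unit root AR($p$) processes in $B^2(\lambda)$}\label{arden}

Consider the law of motion
\begin{equation}\label{ar}
f_t=A_1f_{t-1}+\dots+A_pf_{t-p}+\varepsilon_t,\qquad t\ge1,
\end{equation}
for a random sequence $(f_t,t\ge1-p)$ in $\mathcal H$. With $A(z)=I-\sum_{j=1}^pz^jA_j$ it reads $A(L)f_t=\varepsilon_t$. The conditions below are those of \citet{Seo2017}.

\begin{assumption*}[\textbf{N}]\leavevmode
\begin{itemize}
\item[(i)] Each of $A_1,\dots,A_p$ is compact.
\item[(ii)] $\sigma(A)\cap\{z:|z|\le1\}=\{1\}$.
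\item[(iii)] With $P$ a projection onto $\ran A(1)$ and $Q=I-P$, the operator
\[
M=QA'(1)|_{\ker A(1)}:\ker A(1)\to\ran Q
\]
is invertible.
\end{itemize}
\end{assumption*}

\noindent Under (i) the range of $A(1)$ is closed (Lemma \ref{lem}), so a projection $P$ exists.

\begin{proposition}\label{main}
Let Assumption $(\mathrm N)$-$(\mathrm i,\mathrm{ii})$ hold.
\begin{itemize}
\item[\upshape(a)] There are $\eta>0$ and an integer $d\ge1$ such that
\begin{equation}\label{laurent}
A(z)^{-1}=\sum_{\ell=1}^d(1-z)^{-\ell}N_{-\ell}+N^H(z),\qquad z\in D_{1+\eta}\setminus\{1\},
\end{equation}
where $N_{-d}\ne0$ and $N^H$ is holomorphic on $D_{1+\eta}$.

\item[\upshape(b)] Put $\nu_t=N^H(L)\varepsilon_t$. The sequence
\begin{equation}\label{rep}
f_t=\tau(t)+N_{-d}\xi_{(d),t}+\dots+N_{-1}\xi_{(1),t}+\nu_t
\end{equation}
is an $\mathrm I(d)$ solution of \eqref{ar} whenever $\tau(t)=\sum_{j=0}^{d-1}t^j\tau_j$ has square-integrable coefficients and satisfies $A(L)\tau=0$, for instance when $\tau=0$. Every tempered sequence obeying the law of motion for all $t\in\mathbb Z$ is of this form.

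\item[\upshape(c)] For any choice of $P$, Assumption $(\mathrm N)$-$(\mathrm{iii})$ holds if and only if $d=1$. In that case
\begin{equation}\label{residue}
N_{-1}=\lim_{z\to1}(1-z)A(z)^{-1}=-M^{-1}Q,
\end{equation}
and $M^{-1}Q$ is the same for all $P$.

\item[\upshape(d)] Equation \eqref{ar} has a stationary solution if and only if $N_{-\ell}\varepsilon_0=0$ almost surely for all $\ell=1,\dots,d$. In particular, it has none if the covariance operator of $\varepsilon_0$ is positive definite.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Lemma \ref{lem} gives a scalar function $\delta$ with $\delta(0)=1$ and an operator function $G$, both holomorphic on $D_2$, such that $AG=GA=\delta I$. Only finitely many zeros of $\delta$ satisfy $|z|\le3/2$, so for some $\eta\in(0,1/2)$ none satisfies $1<|z|<1+\eta$. Together with (N)-(ii), this shows that $A(z)$ is invertible on $D_{1+\eta}\setminus\{1\}$.

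In a punctured neighborhood of $1$ the inverse equals $G/\delta$. Hence there is a least integer $d\ge0$ for which $N(z)=(1-z)^dA(z)^{-1}$ extends holomorphically to $D_{1+\eta}$. By continuity,
\begin{equation}\label{key}
A(z)N(z)=N(z)A(z)=(1-z)^dI,\qquad z\in D_{1+\eta}.
\end{equation}
Since $A(1)$ is not invertible, $d\ge1$. Since $d$ is minimal, $N(1)\ne0$. Taylor expansion at $1$ gives
\begin{equation}\label{taylor}
N(z)=\sum_{\ell=1}^d(1-z)^{d-\ell}N_{-\ell}+(1-z)^dN^H(z),\qquad N_{-d}=N(1),
\end{equation}
which is \eqref{laurent}. For real $z$ the operator $N(z)$ preserves the real space $\mathcal H$, and hence so do the $N_{-\ell}$ and the Taylor coefficients of $N$ and $N^H$ at $0$.

\medskip\noindent
(b) Put $f^*=N(L)\xi_{(d)}$. By \eqref{taylor}, this is the sequence \eqref{rep} with $\tau=0$. By \eqref{key},
\[
A(L)f^*=\Delta^d\xi_{(d)}=\varepsilon.
\]
So $f^*+\tau$ is a solution for every $\tau$ as in the statement. It is I($d$) because $\Delta^d(f^*+\tau)=N(L)\varepsilon$ and $N(1)\ne0$. Conversely, if $f$ is tempered and $A(L)f=\varepsilon$ on $\mathbb Z$, then $\tau=f-f^*$ satisfies $A(L)\tau=0$. Thus $\Delta^d\tau=N(L)A(L)\tau=0$, and $\tau$ is a polynomial of degree less than $d$.

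\medskip\noindent
(c) At $z=1$, \eqref{key} says that $A(1)N(1)=N(1)A(1)=0$. That is, $N(1)$ maps into $\ker A(1)$, and $N(1)=N(1)Q$. Let $\kappa=1$ if $d=1$ and $\kappa=0$ otherwise. Differentiating \eqref{key} at $1$ gives
\[
A'(1)N(1)+A(1)N'(1)=-\kappa I,\qquad N(1)A'(1)+N'(1)A(1)=-\kappa I.
\]
Multiply the first equation on the left by $Q$, and restrict the second to $\ker A(1)$. The terms containing $N'(1)$ vanish, leaving
\begin{equation}\label{two}
MN(1)=-\kappa Q,\qquad N(1)M=-\kappa I|_{\ker A(1)}.
\end{equation}
If $d=1$, these equations say that $-N(1)|_{\ran Q}$ is a two-sided inverse of $M$. If $M$ is invertible, the first gives $N(1)=-\kappa M^{-1}Q$. As $N(1)\ne0$, this forces $d=1$ and proves \eqref{residue}. The limit in \eqref{residue} does not involve $P$.

\medskip\noindent
(d) If every $N_{-\ell}\varepsilon_0$ vanishes almost surely, then $f^*=\nu$ is a stationary solution. Otherwise let $m$ be the largest index for which $N_{-m}\varepsilon_0$ does not, and choose $h\in\mathcal H$ such that $\langle N_{-m}\varepsilon_0,h\rangle$ has positive variance. Put
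\[
k=d-m+1,\qquad W(z)=\sum_{\ell=m}^d(1-z)^{d-\ell}N_{-\ell}.
\]
By \eqref{taylor} and \eqref{key}, both $N-W$ and $NA$ vanish to order at least $k$ at $1$. Hence $W(z)A(z)=(1-z)^k\Gamma(z)$ for a polynomial $\Gamma$ of degree less than $p$. For any solution $f$ and all $t\ge k$, the choice of $m$ gives
\[
\Delta^k\Gamma(L)f_t=W(L)\varepsilon_t=\Delta^{k-1}N_{-m}\varepsilon_t=\Delta^kN_{-m}\xi_{(1),t}.
\]
So $\pi_t=\langle N_{-m}\xi_{(1),t}-\Gamma(L)f_t,h\rangle$ is almost surely a polynomial in $t\ge0$, and along almost every path $|\pi_t|/\sqrt t$ tends to $0$ or to $\infty$. If $f$ were stationary, $\Gamma(L)f_t$ would be bounded in probability. The scalar central limit theorem would then give $\pi_t/\sqrt t$ a nondegenerate normal limit, a contradiction.

Finally, a positive definite covariance operator prevents $\varepsilon_0$ from lying almost surely in the proper closed subspace $\ker N_{-d}$.
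\end{proof}

\begin{remark}\label{remlem}
Lemma \ref{lem} provides the special case of the analytic Fredholm theorem that is needed here. Splitting a compact operator into a finite rank part and a small part goes back to \citet{Schmidt1907}. The textbook proof of the analytic Fredholm theorem \citep[Theorem VI.14]{RS1980} makes this splitting locally, reduces to a matrix and its determinant, and joins the local conclusions by a connectedness argument. We make one splitting on a whole disk, and replace the matrix reduction by the rank-one inversion formula of \citet{SM1950} and \citet{Bartlett1951}, with denominators cleared. Successive rank-one steps are familiar from the perturbation theory of Weinstein and Aronszajn \citep[Section IV.6]{Kato1976}. They suit an autoregression because every term to be restored carries a positive power of $z$. Each scalar denominator therefore equals one at the origin, and no step can break down.
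\end{remark}

\begin{remark}\label{remrest}
The comparison of coefficients behind part (c) is used by \citet{FP2020} and \citet{Seo2023}. The latter obtains the second equation in \eqref{two} when $d=1$, and passes from injectivity to invertibility by means of the Fredholm index. Keeping both equations makes that step unnecessary and gives the converse at once. The two-sided cumulation used in part (b) follows \citet{Gregoir1999} and \citet{FP2020}.
\end{remark}

\begin{remark}
A solution of \eqref{ar} with arbitrary square-integrable initial values has the form \eqref{rep} up to a geometrically decaying term. Indeed, let $y=f-f^*$ and $Y(z)=\sum_{k\ge0}y_{k+1-p}z^k$. As a formal power series, $u(z)=A(z)Y(z)$ is a polynomial of degree less than $p$, and $Y=A^{-1}u$. In \eqref{laurent}, the coefficient of $z^k$ in $(1-z)^{-\ell}$ is a polynomial in $k$ of degree $\ell-1$, while the coefficients of $N^H$ decay geometrically. So $y_t$ is a polynomial of degree less than $d$ plus a term that decays geometrically in mean square. That term cannot always be dropped: if $p=1$ and $A_1e=e/2$, then $2^{-t}e$ may be added to any solution. See \citet{HBFBA2025} for a general treatment of initial values.
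\end{remark}

\begin{example}[Degenerate innovations]\label{ex}
Let $p=1$ and let $A_1$ be the orthogonal projection onto the span of a unit vector $e$. Then $A(z)^{-1}=(1-z)^{-1}A_1+I-A_1$, and all three parts of Assumption (N) hold. If the innovations are orthogonal to $e$, then $f_t=\varepsilon_t$ is a stationary solution of \eqref{ar}. A condition on the innovations is therefore needed to exclude stationary solutions.
\end{example}

\section{Concluding remarks}\label{conclude}

We have proved the representation theorem for compact AR($p$) laws of motion in a Bayes Hilbert space by elementary means. Compactness serves only to approximate the coefficients by finite rank operators. This yields a scalar denominator for $A(z)^{-1}$, and with it the identity \eqref{key}. Applying that identity to the cumulated innovations gives the solution, differentiating it gives the I(1) condition and the residue, and truncating it settles the question of stationarity.

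\section{Appendix}
\subsection{A scalar denominator}

\begin{lemma}\label{lem}
Let $A(z)=I-\sum_{j=1}^pz^jA_j$ with $A_1,\dots,A_p$ compact. There are a scalar function $\delta$ and an operator function $G$, both holomorphic on $D_2$, such that
\[
A(z)G(z)=G(z)A(z)=\delta(z)I,\qquad \delta(0)=1.
\]
Moreover, $\ran A(1)$ is closed.
\end{lemma}

\begin{proof}
Choose finite rank operators $F_j$ with $\sum_j2^j\|A_j-F_j\|<1$. By the Neumann series,
\[
B_0(z)=I-\sum_{j=1}^pz^j(A_j-F_j)
\]
has a holomorphic inverse on $D_2$. So $B_0$ admits a pair $(\delta,G)$ of the required kind, namely $(1,B_0^{-1})$. We pass from $B_0$ to $A$ by subtracting finitely many terms
\[
R(z)=z^j\langle\,\cdot\,,u\rangle v,\qquad j\ge1,\quad u,v\in\mathcal H.
\]
It is thus enough to show that if $B$ admits a pair $(\delta,G)$, then $B-R$ admits one too.

We have $RGR=gR$, where $g(z)=z^j\langle G(z)v,u\rangle$ is holomorphic and $g(0)=0$. Put $\widetilde G=(\delta-g)G+GRG$. Then
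\begin{align*}
(B-R)\widetilde G&=(\delta-g)\delta I+\delta RG-(\delta-g)RG-gRG=(\delta-g)\delta I,\\
\widetilde G(B-R)&=(\delta-g)\delta I+\delta GR-(\delta-g)GR-gGR=(\delta-g)\delta I.
\end{align*}
Since $(\delta-g)\delta$ equals $1$ at the origin, $((\delta-g)\delta,\widetilde G)$ is a pair for $B-R$.

For the last assertion, put $F=\sum_jF_j$, so that $A(1)=B_0(1)-F$. Then $\ran A(1)$ contains $B_0(1)\ker F$, a closed subspace of finite codimension, and is therefore closed.
\end{proof}

\end{document}
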